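# Approximation Schemes for Graph Partitioning on Planar and Bounded-Genus Graphs: Short Separators, Portals, and Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the problem of deleting a cheapest set of edges so that every remaining component has vertex weight at most $r$. On trees, dynamic programming solves it. We show that, up to a factor $1+\varepsilon$ in cost, dynamic programming also handles planar graphs and graphs of fixed Euler genus, however many clusters are needed. For fixed $\varepsilon$ we give two randomized algorithms. The first respects the weight limit and runs in time $N^{O(1)}(r+1)^{O(\log\log p)}$, where $N$ is the input length and $p$ is essentially the total weight divided by $r$. The second runs in polynomial time for every $r$ and exceeds the limit by a factor of at most $1+o(1)$. Both divide every piece heavier than $r$ along paths that an optimal solution crosses only $O(\log\log p)$ times. The first algorithm also yields an approximate separation routine for the partitioning polytope of such graphs.

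**Keywords:** graph partitioning, planar graphs, approximation schemes, dynamic programming, separation.

## 1 Introduction and Motivation

Given a graph with vertex weights and edge costs, the graph partitioning problem asks for a cheapest set of edges whose removal leaves components, called *clusters*, of weight at most $r$. The number of clusters is free. Versions of it are known as node-capacitated graph partitioning [12], the $\rho$-separator problem [11], and the $k$-edge separator problem [19].

Papazaharias and Walteros [22] examined the problem on sparse graphs. They proved that the triangular, flow, and path formulations give the same bound, and traced that bound to inequalities on subtrees. They then converted a dynamic program for trees into an exact linear program and used it to generate cuts, one spanning tree at a time. Many of their test instances embed in the plane or the torus. It is natural to ask whether dynamic programming can treat such a graph as a whole.

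The obstacle is visible in the recursion for trees, which stores the weight of the single cluster that is still open at the root of a subtree. A separator of a planar graph may meet many clusters, and each of them multiplies the size of the table by about $r$. We therefore need separators that meet very few clusters of an optimal solution, and we must find them without knowing that solution.

### 1.1 Related Work

Lukes [20] solved the problem on trees in time $O(r^2n)$. On general graphs, Even et al. [11] gave an $O(\log n)$-approximation that may exceed $r$ by any fixed factor greater than one. For unit weights and costs, Lee [19] obtained an $O(\log r)$-approximation with no violation.

Three related problems on planar graphs are better understood. Garg et al. [14] approximate the minimum $1/3$-balanced cut within a factor of two, for weights given in unary. Fox et al. [13] gave a polynomial-time bicriteria scheme for bisection. Both results concern two parts. Bateni et al. [4] gave a polynomial-time scheme for multiway cut, which is the case $r=1$ with weights in $\{0,1\}$.

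General decomposition techniques for planar graphs allow a solution to cross each separator a logarithmic or polylogarithmic number of times [6, 7]. The closest recent result is due to Le [18]. Improving on [8], it embeds planar and minor-free metrics into graphs of treewidth $O(\varepsilon^{-1}\log n)$ with expected distortion $1+\varepsilon$. The correspondence between distances and cuts [1, 23] suggests applying such embeddings here. That route keeps logarithmically many clusters open, so its tables have size $r^{O(\log n)}$, and they remain superpolynomial after the usual rounding of weights.

### 1.2 Our Contributions

Fix $\varepsilon>0$ and a bound on the Euler genus. Let $n$ be the number of vertices, $N$ the input length, and $p=\max\{4,\lceil w(V)/r\rceil\}$, where $w(V)$ is the total weight. Theorem 2 gives two randomized algorithms whose cost is, with high probability, at most $1+\varepsilon$ times the optimum for the limit $r$.

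1. The first respects the limit exactly and takes time $N^{O(1)}(r+1)^{O(\log\log p)}$. This is polynomial if $r\le n^{O(1/\log\log n)}$, or if $p$ is bounded and $r\le n^{O(1)}$. For any $r\le n^{O(1)}$ it is at most $N^{O(1)}n^{O(\log\log n)}$.
2. The second allows clusters of weight $(1+\gamma)r$. It takes polynomial time for arbitrary weights and every $r$, provided $\gamma\ge n^{-1/\log\log n}$.

To our knowledge, the second is the first polynomial-time bicriteria scheme for this problem on planar graphs that covers all values of $r$. We do not obtain polynomial time together with an exact limit for all $r$.

The main new step is an exponential decay property. After a cheap preprocessing step, an optimal solution spends inside any vertex set away from a root at most a constant times the cost of that set's boundary. For a fractional solution with this property, the cost located beyond distance $t$ from the root decays exponentially in $t$. Shortening all root paths to length $O(\log(1/\eta))$ then costs only an $\eta$ fraction of the solution. The usual averaging argument needs length $O(1/\eta)$. As $\eta$ must be about the reciprocal of the recursion depth, $\log\log p$ replaces $\log p$.

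Several tools are borrowed. Splitting off dense parts and keeping several random separators per piece go back to [3], and the latter was applied to planar cuts in [7]. We also use portals [2], region growing [15], and geometric rounding inside a dynamic program [17]. Le [18] thickens path separators, reroutes edges through portals, and applies the minimax principle, as we do in Section 4.

Section 2 fixes the notation. Section 3 describes the preprocessing, Section 4 constructs the separators, and Section 5 gives the dynamic program and the main theorem. Section 6 derives the separation routine, and Section 7 concludes.

## 2 Notation and Background

Let $G=(V,E)$ be a simple graph with $m$ edges, positive integer costs $c_e$, and integer weights $0\le w_v\le r$, where $r\ge1$. As in [22], $\uparrow\!\Delta(r)$ is the family of edge sets whose removal leaves components of weight at most $r$. We write $z^*$ for the least cost of such a set.

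For $Y\subseteq V$, the sets $E(Y)$ and $\delta(Y)$ contain the edges with two ends and with exactly one end in $Y$, respectively. A vertex set is *connected* if it induces a connected subgraph.

Logarithms are binary and rounded up. Hidden constants depend on the genus bound $g$ and on $\varepsilon$. The numbers $n$ and $p$ always refer to the original input, even when we work in a subgraph. Small instances can be solved by enumeration, so we assume that $n$ is large. In particular, $p\le n$.

We use two facts from [16]. First, submodular functions can be minimized in polynomial time. Second, on a system of inequalities of polynomial encoding length each, the ellipsoid method queries polynomially many points. If every query is answered with a violated inequality, the answers form an infeasible system.

We also need the following known construction [9, 10]. We recall the proof because our trees are not breadth-first trees.

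**Proposition 1.** *Let $H$ be a connected graph of Euler genus at most $g$, and let $T$ be a rooted spanning tree. In polynomial time one can find a tree decomposition of $H$ in which each bag is a union of at most $h=2g+3$ root paths of $T$.*

*Proof.* Compute a cellular embedding of Euler genus at most $g$ [21], and add chords until each face has at most three corners. Choose a spanning tree $T^*$ of the dual that uses no edge of $T$. By Euler's formula, at most $g$ edges belong to neither tree. Give each face the bag formed by the root paths of its corners and of the ends of these leftover edges. Every edge then lies in a bag.

Let $T_v$ be the subtree below a vertex $v$. If $v$ is the root, or $T_v$ contains an end of a leftover edge, then $v$ lies in every bag. Otherwise, $v$ lies in the bags of the faces met while walking once around $T_v$. Consecutive faces on this walk are adjacent in $T^*$, except across the edge from $v$ to its parent. Hence these faces are connected in $T^*$. □

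## 3 Rooted Instances

Our algorithms repeatedly improve a feasible solution $J$. Fix an integer $\kappa\ge2$, which will depend only on $\varepsilon$. A *rooted instance* is an instance together with a nonempty set $Q\subseteq V$ and a set $J\in\ \uparrow\!\Delta(r)$ such that:

- **(R1)** the graph $G^+$, obtained by adding a vertex $\rho$ adjacent to all of $Q$, has Euler genus at most $g$;
- **(R2)** $c(\delta(Y))+c(J\cap E(Y))\le\kappa\,c(\delta(Y))$ for all $Y\subseteq V\setminus Q$;
- **(R3)** every edge costs at least $c(J)/n^3$.

**Proposition 2.** *Suppose that $G$ has Euler genus at most $g$ and that $J\in\ \uparrow\!\Delta(r)$ satisfies (R3). In polynomial time one can partition $V$ into sets $X$ such that each $G[X]$, with $J\cap E(X)$ and a suitable $Q$, is a rooted instance. The edges between different sets cost at most $c(J)/(\kappa-1)$.*

*Proof.* Treat each component of $G$ separately, and attach $\rho$ to one of its vertices by an edge of cost zero. We maintain the set $U$ of unassigned vertices so that the graph $H$ induced by $U\cup\{\rho\}$ is connected. Call a nonempty set $X\subseteq U$ *dense* if $H-X$ is connected and
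$$c(J\cap E(X))\ge(\kappa-1)\,c(\delta_H(X)).$$
The set $U$ itself is dense.

Given a dense set $X$, let $Q$ consist of its vertices with a neighbor in $H-X$. This set is nonempty. By submodular minimization, look for $Y\subseteq X\setminus Q$ with $c(J\cap E(Y))>(\kappa-1)c(\delta_H(Y))$. If there is one, let $X'$ be the complement of the component of $H-Y$ that contains $\rho$. Then $Y\subseteq X'\subseteq X\setminus Q$ and $\delta_H(X')\subseteq\delta_H(Y)$. So $X'$ is a smaller dense set, and we repeat with it.

The final set $X$ satisfies (R2), because edges leaving a subset of $X\setminus Q$ stay in $X$. Contracting $H-X$ proves (R1), and (R3) is inherited. Remove $X$ from $U$ and continue. Summing the density inequalities gives the cost bound. □

**Proposition 3.** *Every optimal solution $F$ of a rooted instance satisfies $c(F\cap E(Y))\le\kappa\,c(\delta(Y))$ for all $Y\subseteq V\setminus Q$.*

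*Proof.* The set $(F\setminus E(Y))\cup\delta(Y)\cup(J\cap E(Y))$ is feasible. Compare its cost with $c(F)$ and apply (R2). □

From here until Section 5.4 we work with one rooted instance. We assume $c(J)>0$, since otherwise $J$ is optimal.

## 4 Short Separators

### 4.1 Definitions and Basic Properties

Let $q=2h+2$ and $\Phi=\{0\}\cup\{2^{-j}c(J):0\le j\le3\log n\}$. A *cell* consists of:

- a nonempty set $A\subseteq V$;
- a connected set $\Omega$ of $G^+$ that contains $\rho$ and avoids $A$;
- at most $q$ disjoint connected subsets of $\Omega$, called *walls*, that together contain all neighbors of $A$ in $\Omega\setminus\{\rho\}$;
- a *budget* $\varphi\in\Phi$.

The budget is a guess for the cost of the optimal solution inside $A$. A cell with $|A|=1$ is a *leaf* and needs neither $\Omega$ nor walls.

Fix a non-leaf cell, a rational $\eta\in(0,1/2]$, and a positive integer $\beta=O(\log n)$. For $\mathbf y\in\mathbb R^{E(A)}$ and $Y\subseteq A$, put $\operatorname{vol}(Y)=\sum_{e\in E(Y)}c_ey_e$. Define
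$$\mathscr L=\{\mathbf y\in[0,1]^{E(A)}:\ \operatorname{vol}(A)\le\varphi,\ \ \operatorname{vol}(Y)\le\kappa\,c(\delta(Y))\ \text{ for all }Y\subseteq A\setminus Q\}.$$
If the budget is large enough, Proposition 3 shows that $\mathscr L$ contains the incidence vector of the optimal solution, restricted to $E(A)$.

We first divide the cell for a known rational $\mathbf y\in\mathscr L$, regarded as edge lengths. Let $d(v)$ be the distance in $G[A]$ from $v$ to the vertices that have a neighbor in $\Omega$. It may be infinite. Put $A_t=\{v\in A:d(v)>t\}$. For $t\ge0$, the set $A_t$ has no neighbor in $\Omega$, and in particular it avoids $Q$.

### 4.2 Discarding the Distant Vertices

For $D\subseteq A$, let $c_{\rm in}(D)$ be the cost of the edges from $D$ to $A\setminus D$, and let $c_{\rm out}(D)$ be the cost of those from $D$ to $V\setminus A$. Put $\theta=1-1/(4\kappa+2)$, so that $\theta^2\ge2\kappa/(2\kappa+1)$.

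**Proposition 4.** *In polynomial time one can find an integer $L=O(\log(1/\eta))$ and a number $t\in[2L+1,2L+2]$ such that $D=A_t$ satisfies*
$$c_{\rm in}(D)\le c_{\rm out}(D)+\eta\varphi,\tag{1}$$
$$\operatorname{vol}(A_{2i})\le\theta^{2i}\varphi\qquad(0\le i\le L).\tag{2}$$

*Proof.* Inequality (2) holds for $i=0$. Suppose that it holds for $i$. If an edge $uv\in E(A)$ has $d(u)\le t<d(v)$ for some $t\in[2i+1,2i+2]$, then it lies in $E(A_{2i})\setminus E(A_{2i+2})$, because $y_{uv}\le1$. The set of such $t$ has measure at most $y_{uv}$. Hence some $t$ in this interval satisfies
$$c_{\rm in}(A_t)\le\operatorname{vol}(A_{2i})-\operatorname{vol}(A_{2i+2}).$$
If $A_t$ satisfies (1), stop with $L=i$. This is certain to happen once $\theta^{2i}\le\eta$. Otherwise $c(\delta(A_t))\le2c_{\rm in}(A_t)$, and the definition of $\mathscr L$ gives
$$\operatorname{vol}(A_{2i+2})\le\operatorname{vol}(A_t)\le2\kappa\big(\operatorname{vol}(A_{2i})-\operatorname{vol}(A_{2i+2})\big).$$
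Rearranging proves (2) for $i+1$. □

We *discard* $D$. Discarded vertices will be cut off from the others and partitioned by $J$. Put $A^\circ=A\setminus D$. If $A^\circ$ is empty, so are all the objects constructed below.

### 4.3 Spokes

Obtain $H$ from $G^+[A^\circ\cup\Omega]$ by contracting $\Omega$ to a root, and give the edges at the root length zero. The graph $H$ is connected and has Euler genus at most $g$. Its distances from the root equal $d$.

Fix a shortest-path tree of $H$. A *spoke* is a root path of this tree with the root removed. Along a spoke, $d$ starts at zero, is nondecreasing, and stays at most $2L+2$.

**Proposition 5.** *In polynomial time one can choose at most $\sigma=4h(q+g+1)$ spokes, with union $Z$, such that every component of $G[A^\circ]-Z$:*

1. *has at most $|A|/2$ vertices and weight at most $w(A)/2$;*
2. *is adjacent to at most two walls;*
3. *has all its neighbors in $Z$ on at most $2h$ of the chosen spokes.*

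*Proof.* Proposition 1 gives a tree decomposition of $G[A^\circ]$ whose bags are unions of at most $h$ spokes. Root its tree. We will mark some nodes and choose the spokes of their bags. Two centroid nodes, one for cardinality and one for weight, ensure the first property.

Call a connected subset of $A^\circ$ *bad* if it is adjacent to at least three walls. Suppose that there are $s$ disjoint bad sets. Contracting them and the walls gives a simple bipartite minor of $G^+$ with at most $s+q$ vertices and at least $3s$ edges. Euler's formula gives $3s\le2(s+q)+2g$, so $s\le2q+2g$.

While some bad set avoids all marked bags, mark a deepest node $x$ such that one of these sets meets only bags in the subtree of $x$. This can be tested by examining connected components. The set meets the bag of $x$. By the choice of $x$, no bad set found later meets any bag in that subtree. The sets found are therefore disjoint, and at most $2q+2g$ marks ensure the second property.

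Finally, close the marked set under lowest common ancestors, which at most doubles its size. Each component of the unmarked part of the tree now has at most two marked neighbors. A component of $G[A^\circ]-Z$ meets bags of only one such tree component. Its neighbors in $Z$ thus lie in at most two marked bags. □

From now on, "spoke" means one of the chosen spokes.

### 4.4 Portals and the Tube

Recording the exact position of one crossing on a spoke takes $\log n$ bits. We can afford this only near the root. Farther away, (2) allows less precision.

Let $i_0$ be the least integer with $\theta^{2i_0}\le1/20$, and put $b_i=\lceil\beta\theta^i\rceil$. The *head* of a spoke consists of its vertices with $d\le2i_0+2$. For $i_0<i\le L$, its $i$th *segment* consists of those with $2i<d\le2i+2$.

Consider a nonempty $i$th segment $I$. Let $B(s)$ be the set of vertices within distance $s$ of $I$ in $G[A^\circ]$, and let $f(s)$ be the cost of the edges of $G[A^\circ]$ that leave $B(s)$. For $s<1$, these edges lie in $E(A_{2i-2})$. Hence (2) gives $\int_0^1f(s)\,ds\le\theta^{2i-2}\varphi$. Since $\int_{2^{-b_i}}^1ds/s\ge b_i/2$, some $s\in[2^{-b_i},1)$ satisfies
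$$s\,f(s)\le2\theta^{2i-2}\varphi/b_i\le2\theta^{i-2}\varphi/\beta.\tag{3}$$
To find it, try $2^{-b_i}$ and the breakpoints of $f$. We call this $B(s)$ the *ball* of $I$.

Group the vertices of $I$ by the value of $\lfloor d(v)/s\rfloor$, and declare the first vertex of each group a *portal*. The segment has at most $2^{b_i+2}$ portals, and each vertex of its ball is within distance $2s$ of one. Every vertex of a head is also a portal. Portals of different spokes are treated as distinct.

The subpath between two consecutive portals of a spoke is a *gap*. Its *price* is $\log n$ if it starts in the head, and $b_i$ if it starts in the $i$th segment. Thus
$$\sum_{\text{gaps }\Gamma}2^{-\operatorname{price}(\Gamma)}\le\sigma(1+4L).\tag{4}$$

The *tube* $M$ consists of the vertices of $A^\circ$ that lie in a ball, or that the union of the balls separates from the root of $H$. The *children* of the cell partition $A^\circ$. They are:

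- the tube, if nonempty, with $\Omega'=\Omega\cup(A^\circ\setminus M)$ and with $\Omega'$ as its only wall;
- one leaf for each vertex of $Z\setminus M$;
- each component $A'$ of $G[A^\circ\setminus(Z\cup M)]$, with $\Omega'=\Omega\cup Z\cup M$. Its walls are those old walls and those components of $G[Z\cup M]$ that are adjacent to $A'$.

An edge is *separated* if its ends lie in different children. We give each separated edge $e$ a *tether* $T_e$, which is a path in $G[A^\circ]$ from one of its ends to a portal. If $e$ has an end in $M$, that end lies in a ball which $e$ leaves. We then take a path of length at most $2s$, where $s$ is the radius of the ball. Otherwise $e$ has an end in $Z\setminus M$. That end lies in a head and is itself a portal, so the tether is trivial.

We call the data constructed in Sections 4.2–4.4 a *move*.

**Proposition 6.** *The children, with any budgets, are cells. Each child other than the tube is a leaf or has at most half the vertices and half the weight of $A$. The tube has no neighbor in $\Omega$. Moreover, for an integer $C$ depending only on $g$ and $\kappa$,*
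$$\sum_{\text{spokes }S}y(S)\le C\log(1/\eta),\tag{5a}$$
$$\sum_{\text{gaps }\Gamma}\operatorname{price}(\Gamma)\,y(\Gamma)\le C\big(\beta+\log n+\log(1/\eta)\big),\tag{5b}$$
$$\sum_{e\text{ separated}}c_e\,y(T_e)\le C\varphi/\beta,\tag{5c}$$
$$\operatorname{vol}(M)\le\varphi/20.\tag{5d}$$

*Proof.* Every vertex of a ball has $d>2i_0+1$. The root path of a vertex with $d\le2i_0$ therefore avoids the balls, so $M\subseteq A_{2i_0}$. Thus $M$ has no neighbor in $\Omega$. Since $M$ is empty unless $L>i_0$, inequality (2) gives (5d). The set $\Omega\cup(A^\circ\setminus M)$ is connected by the definition of $M$, so the tube is a cell.

Each ball is connected and meets $Z$. The root path of any other vertex of $M$ stays in $M$ until it reaches a ball. Hence every component of $G[Z\cup M]$ meets $Z$, and $\Omega\cup Z\cup M$ is connected.

A child $A'$ of the third kind lies in a component $A''$ of $G[A^\circ]-Z$. It inherits the size bounds of Proposition 5 and has at most two old walls. A component of $G[Z\cup M]$ adjacent to $A'$ meets $Z$, so it contains a neighbor of $A''$ in $Z$. It therefore contains one of the at most $2h$ spokes given by Proposition 5 for $A''$. So $A'$ has at most $2h+2=q$ walls.

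Each spoke has length at most $2L+2$, which gives (5a). The first vertex of each segment is a portal. Hence the gaps starting in a head have total length at most $2i_0+3$, and those starting in one segment have total length at most $3$. Since $\sum_{1\le i\le L}b_i\le\beta/(1-\theta)+L$, we get (5b). Finally, the left side of (5c) is at most the sum of $2s f(s)$ over all segments, which (3) bounds by a geometric series. □

### 4.5 Moves for an Unknown Solution

Once a move is fixed, the left sides of (5a)–(5d) are nonnegative linear functions that can be evaluated at any vector. The move is *good* for a vector if all four inequalities hold there with their right sides multiplied by ten. Inequalities (1) and (4), the bound on $L$, and the structural claims of Proposition 6 hold for every move, whichever vector produced it.

**Proposition 7.** *In polynomial time one can compute a distribution over moves such that, for every $\mathbf y\in\mathscr L$, a random move is good for $\mathbf y$ with probability at least $1/2$. If $\varphi=0$, the move has an empty tube.*

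*Proof.* If $\varphi=0$, then $\mathscr L=\{\mathbf 0\}$. We use the move built for $\mathbf 0$, which has $L=0$.

Otherwise, for a move $\mu$, let $\Psi_\mu(\mathbf y)$ be the sum of the four left sides in (5), each divided by its right side. Its coefficients have polynomial encoding length. Consider the system
$$\mathbf y\in\mathscr L,\qquad\Psi_\mu(\mathbf y)\ge5\quad\text{for every move }\mu.$$
We can answer every query with a violated inequality. For $\mathbf y\notin\mathscr L$, we check the explicit constraints and then use submodular minimization. For $\mathbf y\in\mathscr L$, the move built for $\mathbf y$ has $\Psi_\mu(\mathbf y)\le4$.

The ellipsoid method thus produces an infeasible subsystem of polynomial size. Add the bounds $\mathbf 0\le\mathbf y\le\mathbf 1$ to it. Linear programming duality now gives a computable convex combination of its functions $\Psi_\mu$ that is less than $5$ throughout $\mathscr L$. Use the coefficients as probabilities. By Markov's inequality, $\Psi_\mu(\mathbf y)\le10$ with probability at least $1/2$. □

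## 5 The Dynamic Program

### 5.1 Labeled Decompositions

Call a cell *heavy* if $w(A)>r$ and *light* otherwise. Set
$$\tau=\log n+|\Phi|,\qquad\beta=\lceil80C\tau/\varepsilon\rceil,\qquad\eta=\begin{cases}\varepsilon/(12\kappa\log p)&\text{at heavy cells,}\\ \varepsilon/(12\kappa\tau)&\text{at light cells.}\end{cases}$$

We build a *search forest*. Its roots are the cells with $A=V$, $\Omega=\{\rho\}$, no walls, and any budget. At each non-leaf cell we draw independent moves $\mu_1,\mu_2,\ldots$ by Proposition 7. For each child of each move, we create one cell for every budget not exceeding that of the parent. A move is drawn only if the subscripts of the moves on its path from the root, including its own, sum to at most $16\tau$.

A cell of the forest is determined by one of its vertices, a sequence of subscripts, and a nonincreasing sequence of budgets. There are $2^{O(\tau)}$ sequences of either kind, so the forest has $n^{O(1)}$ cells.

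A *decomposition* selects a root, one move at each selected non-leaf cell, and one budget for each child of that move. Every vertex is then either discarded once or becomes a leaf.

**Proposition 8.** *If $P$ is the set of vertices discarded in a decomposition, then*
$$c(\delta(P))+c(J\cap E(P))\le\kappa\sum\eta\varphi,$$
*where the sum runs over its non-leaf cells.*

*Proof.* By induction from the root, every neighbor of a non-leaf cell outside $A\cup\Omega$ was discarded at a proper ancestor. Add the discarded sets to $P$ from the top down. A set $D$ has no neighbor in $\Omega$. So, when $D$ is added, its edges to $V\setminus A$ leave $\delta(P)$ and its edges to $A\setminus D$ enter it. By (1), $c(\delta(P))$ grows by at most $\eta\varphi$. As $P$ avoids $Q$, condition (R2) completes the proof. □

Let $k_0=\sigma+10C\log(12\kappa\log p/\varepsilon)$. We use $k=(q+1)k_0+1=O(\log\log p)$ *labels*. A *signature* of a move assigns a label to each portal, subject to one restriction. The gaps whose ends have different labels must have total price at most $X$, where $X=O(\log n)$ is ten times the right side of (5b). By (4), the number of signatures of a move is at most
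$$k^\sigma\,2^X\prod_\Gamma\big(1+k\,2^{-\operatorname{price}(\Gamma)}\big)\le k^\sigma\,2^X e^{k\sigma(1+4L)}=n^{O(1)},\tag{6}$$
because $kL=O((\log\log n)^2)$.

A *labeled decomposition* also selects a signature for each selected move and a label for each leaf. A separated edge receives the label of the portal at the end of its tether. The *boundary edges* of a cell are the edges with an end in it that were separated at a proper ancestor. A label is *open* at a cell if some boundary edge carries it.

Each cell has a *load* in each label. A leaf $v$ has load $w_v$ in its own label and zero in the others. The load of a non-leaf cell in a label is the sum of the loads, in that label, of the children at which it is open.

Finally, the *cost* of the labeled decomposition is
$$\kappa\sum\eta\varphi+\sum_{\text{leaves }v}c\big(\{e:\ e\text{ is a boundary edge of }v\text{ whose label differs from that of }v\}\big).\tag{7}$$

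**Proposition 9.** *Let $r'\ge r$. A labeled decomposition whose loads are at most $r'$ yields a set $S\in\ \uparrow\!\Delta(r')$ whose cost is at most (7).*

*Proof.* Every edge between two leaves is separated and so has a label. Let $S$ consist of $\delta(P)$, of $J\cap E(P)$, and of the edges between leaves whose label differs from that of an end. Proposition 8 gives the cost bound.

Components of $G-S$ inside $P$ have weight at most $r$, since $J$ is feasible. In any other component $K$, all vertices and edges carry the same label. Consider the lowest cell that contains $K$. Every lower cell that meets $K$ has an edge of $K$ as a boundary edge, so the label is open there. The load of the lowest cell containing $K$ is therefore at least $w(K)$. □

### 5.2 A Near-Optimal Decomposition

**Proposition 10.** *With probability at least $1-n^{-3}$, the search forest contains a labeled decomposition with all loads at most $r$ and cost at most $(1+\varepsilon)z^*$.*

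*Proof.* Fix an optimal solution $F$.

*Choosing the moves.* Ignore the limit on subscripts for the moment. Give each cell the least budget that is at least $c(F\cap E(A))$. Budgets then never increase from parent to child, and (R3) gives
$$\varphi\le2c(F\cap E(A)).\tag{8}$$
By Proposition 3, the incidence vector of $F\cap E(A)$ lies in $\mathscr L$. Select the first move that is good for it.

A good move satisfies $c(F\cap E(M))\le\varphi/2$. Hence the tube receives at most half its parent's budget. When that budget is the smallest positive one, (R3) forces the tube's budget to be zero. Cells of budget zero have no tube, and every other non-leaf child has at most half its parent's vertices. So each vertex lies in at most $\tau$ non-leaf cells.

Follow the cells containing a fixed vertex. Each draw is good with conditional probability at least $1/2$. By Hoeffding's inequality, the probability that more than $16\tau$ draws are needed is at most $e^{-6\tau}\le n^{-4}$. A union bound over the vertices shows that the decomposition lies in the search forest with the stated probability.

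*Summing the budgets.* Cells at the same depth are disjoint. By (8), the budgets of all non-leaf cells sum to at most $2\tau c(F)$.

A heavy cell reached by $j$ steps to non-tube children has weight at most $w(V)/2^j$, so $j<\log p$. For fixed $j$, those that are not tubes are disjoint, and each begins a chain of tubes with halving budgets. The budgets of the heavy cells therefore sum to at most $4c(F)\log p$. Together with (5c), these two bounds give
$$\kappa\sum\eta\varphi\le\frac\varepsilon2\,c(F),\qquad 2\sum_{e\text{ separated}}c_e|F\cap T_e|\le\frac{40C\tau}{\beta}\,c(F)\le\frac\varepsilon2\,c(F).\tag{9}$$

*Origins of boundary edges.* Call the moves that separated the boundary edges of a cell its *origins*. By induction, the boundary edges of a non-leaf cell are exactly the edges of $G$ that join it to its walls. Moreover, all edges to one wall have the same origin. For an old wall this is inherited, and all edges to a new wall are separated by the parent's move. For the tube, we use here that it has no neighbor in the old $\Omega$. So a non-leaf cell has at most $q$ origins, and a leaf has at most $q+1$. This holds throughout the search forest.

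*Choosing the labels.* At heavy cells, the *class* of a vertex is its cluster in $G-F$. The class of a separated edge is the class of its portal, taken at the cell where the edge is separated.

In a maximal light cell $A$ and all its descendants, we modify the classes. Clusters that occur as classes of boundary edges of $A$ are retained, and all other vertices of $A$ form one new class. Since $w(A)\le r$, every class has weight at most $r$.

Say that a cell *sees* the classes of its boundary edges and portals and, if it is a leaf, the class of its vertex. By (5a), the portals of a good move at a heavy cell lie in at most $k_0$ clusters. A heavy cell thus sees at most $(q+1)k_0$ classes. The boundary edges of a maximal light cell also have at most $(q+1)k_0$ classes. That cell and its descendants see only these and one more. So no cell sees more than $k$ classes.

From the top down, give distinct labels to the classes seen at each cell. The classes of boundary edges are seen at the parent, and they keep the labels they had there. The ends of a gap get different labels only if the gap contains an edge of $F$. Since the moves are good, we obtain signatures. By induction from the leaves, every load is the weight of a subset of one class, so it is at most $r$.

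*Bounding the cost.* If an end of a separated edge lies in the same cluster as its portal, then that end and the edge get the same label. Hence an edge $e$ contributes at most
$$c_e\big(|F\cap\{e\}|+2|F\cap T_e|\big)$$
to the second sum in (7). By (9), the total cost is at most $(1+\varepsilon)c(F)$. □

### 5.3 The Recursion

**Theorem 1.** *Fix $g$, $\kappa$, and $\varepsilon\in(0,1)$. Given a rooted instance, a randomized algorithm can compute either of the following, with $c(S)\le(1+\varepsilon)z^*$ with probability at least $1-n^{-3}$:*

1. *a set $S\in\ \uparrow\!\Delta(r)$, in time $N^{O(1)}(r+1)^{O(\log\log p)}$;*
2. *for a given rational $\gamma\in(0,1)$, a set $S\in\ \uparrow\!\Delta((1+\gamma)r)$, in time $N^{O(1)}(\gamma^{-1}\log n)^{O(\log\log p)}$.*

*Proof.* (1) A *state* consists of a cell of the search forest, a signature for each of its origins, and a vector in $\{0,\ldots,r\}^k$. The signatures determine the labels of all boundary edges. The table stores the least cost (7) incurred at and below the cell, subject to two conditions: all loads are at most $r$, and the loads of the cell's open labels are those in the vector. There are at most $q+1$ origins, so (6) shows that there are $n^{O(1)}(r+1)^k$ states.

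At a leaf, try all labels. At any other cell, try every move and every signature of that move. The origins of a child are among this move and the origins of the parent, so the children become independent subproblems. For each child, minimize over its budget. Combine the children two at a time by adding costs and load vectors, and reject vectors with an entry above $r$. Then add $\kappa\eta\varphi$ and erase the loads of labels that are not open. Each combination takes $O(k(r+1)^{2k})$ operations.

Take the best entry at a root and apply Proposition 9. If there is no finite entry, return $J$. Proposition 10 gives the cost bound.

(2) Combine the children along a balanced binary tree. Put $R=1+16\tau\log n$ and $\xi=\gamma/(4R)$. At the leaves and after each addition, round every positive load up to the next number of the form
$$\frac{\gamma r}{4n}(1+\xi)^j,\qquad j=0,1,\ldots$$
Reject only rounded loads above $(1+\gamma)r$.

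Rounded loads are never below true loads, so Proposition 9 applies with $r'=(1+\gamma)r$. Each vertex weight passes through at most $R$ roundings. A true load of at most $r$ is therefore recorded as at most $(1+\gamma/4)(1+\xi)^Rr\le(1+\gamma)r$. The decomposition of Proposition 10 is thus accepted. Each coordinate now takes only $(\gamma^{-1}\log n)^{O(1)}$ values. □

### 5.4 The Approximation Schemes

We now return to arbitrary instances. No constant-factor starting solution is needed, because the algorithm can be applied to its own output.

**Theorem 2.** *Fix $g$ and $\varepsilon\in(0,1)$. Given an instance on a graph of Euler genus at most $g$, a randomized algorithm can compute either of the following, with $c(S)\le(1+\varepsilon)z^*$ with probability at least $1-1/n$:*

1. *a set $S\in\ \uparrow\!\Delta(r)$, in time $N^{O(1)}(r+1)^{O(\log\log p)}$;*
2. *for a given rational $\gamma\in(0,1)$, a set $S\in\ \uparrow\!\Delta((1+\gamma)r)$, in time $N^{O(1)}(\gamma^{-1}\log n)^{O(\log\log p)}$.*

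*In both cases $z^*$ is the optimum for the limit $r$.*

*Proof.* Assume that $\varepsilon\le1/4$, that $n\ge1/\varepsilon$, and that $z^*>0$. Let $t$ be the least number such that the edges of cost at most $t$ form a feasible set, and call this set $J$. Every feasible set contains an edge of cost at least $t$, so $c(J)\le mz^*$.

One *round* proceeds as follows. Delete the edges of cost below $c(J)/n^3$, which cost at most $\varepsilon c(J)$ in total. Apply Proposition 2 with $\kappa=1+\lceil1/\varepsilon\rceil$ to the remaining graph and the remaining edges of $J$. Delete the edges between the resulting pieces, and solve each piece by Theorem 1. The optima of the pieces sum to at most $z^*$. Hence the union $J'$ of all edges removed in the round satisfies
$$c(J')\le(1+\varepsilon)z^*+2\varepsilon\,c(J).$$

After $R'=\log(m/\varepsilon)$ rounds, the cost is at most $\big(\frac{1+\varepsilon}{1-2\varepsilon}+\varepsilon\big)z^*$. There are at most $nR'$ calls to Theorem 1, so they all succeed with probability at least $1-1/n$. Rescaling $\varepsilon$ proves part (1).

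For part (2), use slack $\gamma/(2R')$ in each round. The next round takes the enlarged limit, rounded down, as its own limit. Enlarging the limit increases neither the optimum nor $p$. The final limit is at most $e^{\gamma/2}r\le(1+\gamma)r$. □

## 6 Separation over the Partitioning Polytope

Let $\mathscr P(\uparrow\!\Delta(r))$ be the convex hull of the incidence vectors of the feasible sets. The cut generator of [22] separates the valid inequalities supported on one given tree. A standard duality argument [5] turns Theorem 2 into an approximate separation routine for the whole polytope.

**Proposition 11.** *Fix $g$ and a rational $\varepsilon\in(0,1)$. Given an instance of Euler genus at most $g$ and a rational $\bar{\mathbf y}\in[0,1]^E$, a randomized algorithm with the running time of Theorem 2(1) returns, with probability at least $1-1/n$, one of the following:*

1. *an inequality that is valid for $\mathscr P(\uparrow\!\Delta(r))$ and violated by $\bar{\mathbf y}$;*
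2. *a convex combination of feasible incidence vectors that is at most $(1+2\varepsilon)\bar{\mathbf y}$ in every coordinate.*

*Proof.* If the empty set is feasible, return it. Otherwise, run the ellipsoid method on the system
$$\mathbf c\ge\mathbf0,\qquad\mathbf c^\top\bar{\mathbf y}\le1,\qquad c(S)\ge1+2\varepsilon\quad\text{for all }S\in\ \uparrow\!\Delta(r).$$
At a query $\mathbf c$ satisfying the first two conditions, remove the edges of cost zero, scale the other costs to integers, and apply Theorem 2(1). Repeat each call polynomially many times and keep the cheapest set, so that the overall failure probability is at most $1/n$.

If this set costs less than $1+2\varepsilon$, it supplies a violated inequality. If not, then $\mathbf c^\top\mathbf y\ge(1+2\varepsilon)/(1+\varepsilon)$ is valid and cuts off $\bar{\mathbf y}$.

If the latter never happens, the sets $S_j$ that were found make the system infeasible. By duality, there are multipliers $\lambda_j\ge0$ with $\sum_j\lambda_j\mathbf y^{S_j}\le\bar{\mathbf y}$ and $(1+2\varepsilon)\sum_j\lambda_j>1$, where $\mathbf y^{S_j}$ is the incidence vector of $S_j$. Normalizing them gives the second outcome. □

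## 7 Conclusions

On a tree, a dynamic program for graph partitioning keeps one cluster open at a time. We have shown that on a graph of fixed Euler genus, $O(\log\log p)$ open clusters suffice if one accepts a factor $1+\varepsilon$ in cost. This gives a randomized polynomial-time bicriteria scheme for all weights. It also gives a scheme with an exact weight limit whose running time depends on $r$ through the factor $(r+1)^{O(\log\log p)}$. The exponents grow with $1/\varepsilon$ and the genus, so these results concern approximability, and we make no claim of practical speed.

Two questions remain. The first is whether the exponent $\log\log p$ can be made constant. It arises only because discarding is paid for at each of $\log p$ levels. The second is whether the results extend to graphs that exclude a fixed minor. There Proposition 1 fails for general spanning trees, and removing apex vertices may destroy the property in Proposition 3.
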